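\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Quantum Monte Carlo simulation and the birthday problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expectations in a quantum system are often estimated by simulating its
dynamics in discrete steps and averaging repeated measurements. For a
Hamiltonian that is a finite sum of bounded terms and a bounded observable, a
theorem of Wang (2011) bounds the mean square error of $n$ runs of $m$
symmetric Trotter steps by $C_1/n+C_2/m^4$. This is of order $N^{-4/5}$ when
$N=mn$ steps are suitably allocated. We prove the theorem by an elementary
sampling argument. The simulated evolution is a series of expected products of
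sorted random samples, and sorting has no effect on the mean unless three draws
fall in the same time step. The proof needs only the multinomial distribution,
a reflection and a union bound.
\end{abstract}

\section{Introduction}\label{sec1}

Many quantities of interest in physics and chemistry are expectations in
quantum systems whose dynamics cannot be solved in closed form. A quantum
computer can approximate such dynamics by applying the local terms of the
Hamiltonian one after another for short periods [Lloyd (1996)]. Since
measurement outcomes are random, the simulation must also be repeated. A fixed
budget therefore has to be divided between finer time steps, which reduce the
bias, and more repetitions, which reduce the variance.

Wang (2011) analyzed this tradeoff for the symmetric Trotter formula. For
bounded local terms, and under a moment condition equivalent to boundedness of
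the observable, he showed that $n$ runs of $m$ steps have mean square error
(MSE) at most $C_1/n+C_2/m^4$. The substance of the theorem is that the bias is
$O(m^{-2})$.

The earlier proofs of this rate known to us have two stages. They show that one
step of length $\delta$ has error $O(\delta^3)$, and then carry that error
through $m$ steps by a stability estimate. Wang (2011) expands the formula for
two terms and performs two inductions. Suzuki (1985) and Childs et al.\ (2021)
bound the one-step error by commutators. The shortest arguments use time
reversal: either the logarithm of one step is an odd function of $\delta$
[Yoshida (1990)], or the one-step error has the norm of an odd function, which
is controlled by a remainder estimate and then summed by telescoping [Casas and
Murua (2026), Lemma 2.6, Proposition 2.1 and Section 2.4].

This paper gives a proof with a single stage. We list the generators of the
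exponentials used in the whole simulation and sample from the list with
replacement. Multiplying the sample in the order drawn leads to the exact
evolution, and multiplying it in list order leads to the simulated one. The
means agree unless three draws land in the same step, and $m^{-2}$ is the
chance that three given people share a birthday in a year of $m$ days. No
derivative, remainder estimate, logarithm, commutator or induction is used.

The estimate itself is known, and so are the ingredients. Expanding an operator
exponential into random products goes back to Handscomb (1962). Aldous and
Diaconis (1986) use a birthday bound for riffle shuffles. Our sorting rule is
essentially the shelf shuffle of Diaconis, Fulman and Holmes (2013), in which
alternate packets are reversed. Their finding that $k$ cards require on the
order of $k^{3/2}$ shelves for small separation distance matches the ratio
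$k^3/m^2$ below. Anshelevich and Pritchett (2022) count words to study a
different question, on permuted products of exponentials. We are not aware of
an earlier proof of the Trotter rate by the present argument.

Section~\ref{sec2} recalls the necessary quantum notions. Section~\ref{sec3}
describes the estimator, states the theorem and proves it. Section~\ref{sec4}
shows by examples that both orders in the bound are attained and that
boundedness of the local terms cannot simply be dropped.

\section{Brief background}\label{sec2}

\subsection{Quantum states}

Let $\mathcal H$ be a complex Hilbert space. We write $\|\cdot\|$ for both the
vector norm and the operator norm. The initial state of the system is a density
operator
\[
\rho_0=\sum_{\nu=1}^K p_\nu|\psi_\nu\rangle\langle\psi_\nu|,
\]
where the $\psi_\nu$ are unit vectors and the $p_\nu$ are probabilities. Under
a Hamiltonian $H$, the state at time $T>0$ is $\rho=V\rho_0V^*$, where
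$V=e^{-iHT}$.

\subsection{Quantum measurement}

An observable is a self-adjoint operator $\bX$. When $\bX$ is bounded,
measuring it in a state $\rho$ produces a random variable with values in
$[-\|\bX\|,\|\bX\|]$ and mean $\tr(\bX\rho)$. We also use the inequality
$|\tr(B\rho)|\le\|B\|$ for bounded $B$. See Nielsen and Chuang (2000).

\section{Statistical analysis of the simulation}\label{sec3}

\subsection{The simulated evolution}\label{sec3.1}

The Hamiltonian has the form
\begin{equation}\label{ham}
H=\sum_{\ell=1}^L H_\ell,\qquad
H_\ell \text{ Hermitian},\qquad
a:=T\sum_{\ell=1}^L\|H_\ell\|<\infty .
\end{equation}
This includes the setting of Wang (2011), where each $H_\ell$ acts on a
subsystem of finite size and remainders are estimated in operator norm. For a
positive integer $m$, put $\delta=T/m$ and
\[
U_\delta=\bigl[e^{-iH_1\delta/2}\cdots e^{-iH_L\delta/2}\bigr]
         \bigl[e^{-iH_L\delta/2}\cdots e^{-iH_1\delta/2}\bigr].
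\]
The simulation replaces $V$ by the unitary operator $W=U_\delta^m$, and so ends
in the state $\tilde\rho=W\rho_0W^*$.

\subsection{The Monte Carlo estimator}\label{sec3.2}

The target is $\theta=\tr(\bX\rho)$. We run the simulation $n$ times
independently, measure $\bX$ at the end of each run, and estimate $\theta$ by
the average $\hat\theta$ of the $n$ outcomes. The cost is $N=mn$ steps. Wang's
condition on the observable is that, for some $\eta>0$,
\begin{equation}\label{cond}
M:=\max_{1\le\nu\le K}\,
\sup\bigl\{\|\bX\phi\| : \|\phi\|=1,\ \|\phi-V\psi_\nu\|<\eta\bigr\}<\infty ,
\end{equation}
where $\|\bX\phi\|=\infty$ outside the domain of $\bX$. Every bounded
observable satisfies it.

\begin{thm}\label{thm1}
Assume \eqref{ham} and \eqref{cond}. Then $\bX$ is bounded. Put
$C_1=2\|\bX\|^2$ and $C_2=3\|\bX\|^2a^6e^{2a}$, replacing a constant that
vanishes by any positive number. For all positive integers $m$ and $n$,
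\begin{equation}\label{mse}
E[(\hat\theta-\theta)^2]
\le \frac45\,\frac{C_1}{n}+\frac15\,\frac{C_2}{m^4}
\le \frac{C_1}{n}+\frac{C_2}{m^4}
=\frac{C_1T}{N\delta}+\frac{C_2\delta^4}{T^4}.
\end{equation}
Among positive real $m,n$ with $mn=N$, the allocation
\begin{equation}\label{alloc}
m=(C_2/C_1)^{1/5}N^{1/5},\qquad n=C_1m^4/C_2
\end{equation}
minimizes the first bound exactly and the second within a factor of two. It
gives
\begin{equation}\label{rate}
E[(\hat\theta-\theta)^2]\le C_1^{4/5}C_2^{1/5}N^{-4/5}
\end{equation}
whenever the values \eqref{alloc} are integers, and for all large $N$ when they
are rounded down.
\end{thm}

This is Theorem 3.1 of Wang (2011), with explicit constants in place of generic
ones. We have restored a factor $T$ in the last expression of \eqref{mse}. We
have also inserted the weighted bound, because at \eqref{alloc} the unweighted
sum is twice the right side of \eqref{rate}.

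\subsection{Proof of Theorem \ref{thm1}}\label{sec3.3}

To see that $\bX$ is bounded, let $\psi=V\psi_1$ and
$\varepsilon=\min(\eta,1)/3$. For any unit vector $v$, the vector
$\phi=(\psi+\varepsilon v)/\|\psi+\varepsilon v\|$ is within
$2\varepsilon<\eta$ of $\psi$. Hence
$\varepsilon\|\bX v\|\le(1+\varepsilon)\|\bX\phi\|+\|\bX\psi\|\le3M$.

It follows that $\Var(\hat\theta)\le\|\bX\|^2/n$. For pure and mixed states
alike, the bias satisfies
\[
|E\hat\theta-\theta|
=\bigl|\tr[(W^*\bX W-V^*\bX V)\rho_0]\bigr|
\le 2\|\bX\|\,\|W-V\|.
\]
Proposition~\ref{prop1} below bounds $\|W-V\|$ and yields
\begin{equation}\label{slack}
E[(\hat\theta-\theta)^2]
\le\frac{\|\bX\|^2}{n}+\frac{4\|\bX\|^2a^6e^{2a}}{9m^4}
\le\frac12\,\frac{C_1}{n}+\frac4{27}\,\frac{C_2}{m^4},
\end{equation}
which implies \eqref{mse}.

Let $R$ be the right side of \eqref{rate}. If $mn=N$, then
$(C_1/n)^{4/5}(C_2/m^4)^{1/5}=R$, so both bounds in \eqref{mse} are at least
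$R$ by the weighted arithmetic--geometric mean inequality. At \eqref{alloc} we
have $C_1/n=C_2/m^4=R$, and the two bounds equal $R$ and $2R$. The last
expression in \eqref{slack} is then $35R/54$. Rounding changes it by a factor
$1+o(1)$ as $N\to\infty$, which gives \eqref{rate}. It remains to compare $W$
with $V$.

\begin{prop}\label{prop1}
Under \eqref{ham}, for every positive integer $m$,
\[
\bigl\|U_\delta^m-e^{-iHT}\bigr\|\le\frac{a^3e^a}{3m^2}.
\]
\end{prop}

\begin{proof}
Let $B_1,\dots,B_r$, with $r=2Lm$, be the list made of $m$ consecutive blocks,
each equal to the palindrome
\[
-iTL\,(H_1,\dots,H_L,H_L,\dots,H_1).
\]
A uniform draw from any block has mean $A=-iHT$ and mean norm $a$.

Draw $k$ positions independently and uniformly from the whole list, and let
$S_k$ be the product of the drawn operators \emph{in list order}. The counts
$(k_1,\dots,k_r)$ occur with probability $k!/(k_1!\cdots k_r!\,r^k)$ and give
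$S_k=B_1^{k_1}\cdots B_r^{k_r}$. Multiplying out the absolutely convergent
exponential series therefore gives
\[
U_\delta^m=e^{B_1/r}\cdots e^{B_r/r}=\sum_{k\ge0}\frac{ES_k}{k!},
\qquad\text{while}\qquad
e^{-iHT}=\sum_{k\ge0}\frac{A^k}{k!}.
\]

Condition on the block in which each draw falls. The draws remain independent,
so $S_k$ is a product of independent factors, one for each block. A block with
no draw contributes $I$, and a block with one draw has mean $A$. If a block has
two draws $Y,Y'$, reflecting their positions about its center preserves the
distribution and both operators, but reverses their order. Its factor thus has
mean $E(YY'+Y'Y)/2=A^2$. Hence the conditional mean of $S_k$ is exactly $A^k$
unless three draws share a block, an event of probability at most
$\binom k3m^{-2}$.

In every case the conditional mean has norm at most $a^k$, by independence, and
$\|A^k\|\le a^k$. Therefore
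\[
\bigl\|U_\delta^m-e^{-iHT}\bigr\|
\le\sum_{k\ge3}\frac{2a^k}{k!}\binom k3\frac1{m^2}
=\frac{a^3e^a}{3m^2}.\qedhere
\]
\end{proof}

The reflection is the familiar second-order cancellation, and the union bound
does the work of both the remainder estimate and the passage from one step to
$m$ steps. The time-reversal arguments cited in Section~\ref{sec1} can be
written in comparable space once their analytic tools are granted. The
simplification here is that those tools are not needed.

The price is the factor $e^a$: Casas and Murua (2026) obtain $a^3/(3m^2)$. This
does not affect Wang's theorem, whose constants need only be free of $m$ and
$n$. If a polynomial constant is wanted, apply Proposition~\ref{prop1} to a
single step and use $\|P^m-Q^m\|\le m\|P-Q\|$ for unitary $P,Q$. This gives
$\|W-V\|\le a^3e^{a/m}/(3m^2)$. Using the trivial bound $2$ when $m<a$, we get
$\|W-V\|\le2a^3/m^2$ for all $m$. Theorem~\ref{thm1} thus also holds with
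$C_2=80\|\bX\|^2a^6$.

\section{Two examples}\label{sec4}

Let $|0\rangle,|1\rangle$ be the standard basis of $\mathbb C^2$, and put
$\sigma_z=|0\rangle\langle0|-|1\rangle\langle1|$ and
$\sigma_x=|0\rangle\langle1|+|1\rangle\langle0|$. Neither example is needed for
the proof above.

\subsection{A single qubit}

Take $H_1=\sigma_z$, $H_2=\sigma_x$, $T=\pi/\sqrt8$, initial state $|0\rangle$
and $\bX=|1\rangle\langle1|$. Then $V=-i(\sigma_z+\sigma_x)/\sqrt2$ and
$\theta=1/2$. Since $\sigma_x$ and $\sigma_z$ anticommute,
\[
U_\delta=\cos^2\!\delta\,I-i\sin\delta\,(\cos\delta\,\sigma_z+\sigma_x)
=e^{-i\omega G},
\qquad
G=\frac{\cos\delta\,\sigma_z+\sigma_x}{\sqrt{1+\cos^2\delta}},
\]
where $G^2=I$ and
$\omega=\arcsin\bigl(\sin\delta\sqrt{1+\cos^2\delta}\bigr)
=\sqrt2\,\delta+O(\delta^3)$. Thus $m\omega=\pi/2+O(\delta^2)$, and each
outcome is Bernoulli with success probability
\[
\frac{\sin^2(m\omega)}{1+\cos^2\delta}=\frac12+\frac{\delta^2}{4}+O(\delta^4).
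\]
As $m\to\infty$, uniformly in $n$,
\[
E[(\hat\theta-\theta)^2]\sim\frac1{4n}+\frac{\pi^4}{1024\,m^4}.
\]
Both orders in \eqref{mse} are therefore attained.

\subsection{Unbounded terms}

Product formulas with unbounded terms can converge more slowly [Burgarth et
al.\ (2023)]. Here is a direct instance for the MSE. Let
$\mathcal H=\bigoplus_{j\ge1}\mathbb C^2$ and $T=1$. On the $j$th summand set
\[
H_1=\tfrac\pi4\sigma_x+c_j\sigma_z,\qquad
H_2=\tfrac\pi4\sigma_x-c_j\sigma_z,\qquad
c_j^2=(4\pi j)^2-(\pi/4)^2 .
\]
Both terms have eigenvalues $\pm4\pi j$ there, and their sum extends to the
bounded operator $H=\bigoplus_j(\pi/2)\sigma_x$. Take
$\bX=\bigoplus_j|0\rangle\langle0|$ and the initial vector
$\bigoplus_j\sqrt{w_j}\,|0\rangle$, where $w_j=c\,j^{-3/2}$ and $\sum_jw_j=1$.

The exact evolution flips every qubit, so $\theta=0$. But $U_{1/m}$ is the
identity on the $m$th summand, so $E\hat\theta\ge w_m$. The MSE is then at
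least $c^2m^{-3}$ for every $n$, and no constants make \eqref{mse} true.
Unbounded terms thus require further hypotheses. In particular, the harmonic
oscillator used as an illustration in Wang (2011) is covered, by his proof or
by ours, only after truncation to bounded operators.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}
\item \textsc{Aldous}, D. and \textsc{Diaconis}, P. (1986). Shuffling cards and
stopping times. \textit{Amer. Math. Monthly} \textbf{93} 333--348.
\item \textsc{Anshelevich}, M. and \textsc{Pritchett}, A. (2022). Product of
exponentials concentrates around the exponential of the sum. arXiv:2207.00613.
\item \textsc{Burgarth}, D., \textsc{Facchi}, P., \textsc{Hahn}, A.,
\textsc{Johnsson}, M. and \textsc{Yuasa}, K. (2023). Strong error bounds for
Trotter \& Strang-splittings and their implications for quantum chemistry.
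arXiv:2312.08044.
\item \textsc{Casas}, F. and \textsc{Murua}, A. (2026). Error bounds for
splitting methods in unitary problems. arXiv:2604.01026.
\item \textsc{Childs}, A. M., \textsc{Su}, Y., \textsc{Tran}, M. C.,
\textsc{Wiebe}, N. and \textsc{Zhu}, S. (2021). Theory of Trotter error with
commutator scaling. \textit{Phys. Rev. X} \textbf{11} 011020.
\item \textsc{Diaconis}, P., \textsc{Fulman}, J. and \textsc{Holmes}, S.
(2013). Analysis of casino shelf shuffling machines. \textit{Ann. Appl.
Probab.} \textbf{23} 1692--1720.
\item \textsc{Handscomb}, D. C. (1962). The Monte Carlo method in quantum
statistical mechanics. \textit{Proc. Cambridge Philos. Soc.} \textbf{58}
594--598.
\item \textsc{Lloyd}, S. (1996). Universal quantum simulators.
\textit{Science} \textbf{273} 1073--1078.
\item \textsc{Nielsen}, M. and \textsc{Chuang}, I. (2000). \textit{Quantum
Computation and Quantum Information}. Cambridge Univ. Press, Cambridge.
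\item \textsc{Suzuki}, M. (1985). Decomposition formulas of exponential
operators and Lie exponentials with some applications to quantum mechanics and
statistical physics. \textit{J. Math. Phys.} \textbf{26} 601--612.
\item \textsc{Wang}, Y. (2011). Quantum Monte Carlo simulation. \textit{Ann.
Appl. Stat.} \textbf{5} 669--683.
\item \textsc{Yoshida}, H. (1990). Construction of higher order symplectic
integrators. \textit{Phys. Lett. A} \textbf{150} 262--268.
\end{list}

\end{document}
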